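\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}

\title{Learning Distributions Generated by\\ Overcomplete Two-Layer ReLU Networks}
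\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to recover a two-layer generative model $x=A\,\relu(Wz+b)+\text{noise}$ from its outputs when the hidden layer is wider than the output. In this regime $A$ has no left inverse, so the layers cannot be peeled off one at a time. We give a polynomial-time algorithm for networks with dense random weights and any polynomial width. It estimates every neuron up to the natural ambiguities, and the output distribution in Wasserstein distance, to error $\eps$ from $\poly(d)/\eps^2$ samples, where $d$ is the output dimension. The biases are arbitrary bounded numbers of either sign, and the noise may exceed the signal in every coordinate. The latent dimension must be at most a fixed power of the other two dimensions, and this power does not depend on the degree of overcompleteness. The main idea is to read the latent variable from the kinks of the ReLUs. We construct an encoder on which every small error in the network acts, to leading order, as an affine map of the latent space. Moment matching through this encoder converges geometrically.
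\end{abstract}

\section{Introduction}
Many generative models produce data by feeding a Gaussian vector to a neural network. The basic learning problem is to recover the network from its outputs, without seeing the inputs. Wu, Dimakis and Sanghavi~\cite{WDS19} solved this problem for one layer with non-negative biases. They then asked about the two-layer model $x=A\,\relu(Wz+b)$, about negative biases, and about noisy samples.

Their proposal for two layers is to find $A$, invert it, and learn the one-layer model that remains. This needs $A$ to have full column rank. However, two-layer networks owe their expressive power to width, and once there are more hidden units than outputs, no linear map returns the hidden layer. We show that such \emph{overcomplete} networks can still be learned when their weights are random.

\begin{definition}\label{def:model}
Fix constants $\alpha\ge20$ and $B\ge2$, and let $k^{20}\le p\le k^{\alpha}$. Let $\lambda_i\in[1/B,B]$ and $b_i\in[-B,B]$, $i\in[p]$, be arbitrary. Let $\Gamma\in\R^{d\times d}$ be any covariance matrix with trace $1$ and operator norm at most $k^{-20}$. Draw independently $a_i\sim\N(0,\lambda_i^2\Gamma)$ and $w_i$ uniform on the unit sphere of $\R^k$, and set
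\[
G(z)=\frac1{\sqrt p}\sum_{i=1}^p a_i\,\relu(w_i\cdot z+b_i).
\]
For a noise level $0\le\sigma\le k^{-9}$, a sample is $x=G(z)+\sigma\xi$, where $z\sim\N(0,I_k)$ and $\xi\sim\N(0,I_d)$ are independent.
\end{definition}

The network is drawn once. The learner knows $\alpha,B,k,p,\sigma$ and sees i.i.d.\ samples. The assumption on $\Gamma$ forces $d\ge k^{20}$, and the basic example is $\Gamma=I_d/d$. There each coordinate of $G$ has size about $d^{-1/2}$, which is below the permitted noise level. The width $p$ may be $d^{2}$, $d^{100}$, or any other polynomial in $k$ above $k^{20}$. Gaussian rows $w_i\sim\N(0,I_k/k)$ are also covered: condition on their norms and absorb these into $\lambda_i$ and $b_i$.

Our contributions are as follows.
\begin{itemize}
\item We give an algorithm that estimates all $p$ neurons, and the function $G$, to error $\eps$ with $\poly(d)/\eps^2$ samples in polynomial time (Theorem~\ref{thm:main}). It learns the distribution in Wasserstein distance, and in total variation when $\sigma>0$ (Corollary~\ref{cor:dist}). To our knowledge, this is the first such guarantee for a dense ReLU generator whose hidden layer is wider than its output.
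\item We construct an encoder whose response to any small error in the network is nearly affine in the latent variable (Lemma~\ref{lem:kink}). An affine response can be detected from a mean and a covariance, up to a harmless rotation.
\item We note that the dependence of the sample size on $\eps$ is optimal (Theorem~\ref{thm:lower}).
\end{itemize}
The results are asymptotic in $k$. We have not optimized the exponent $20$, and the degree of $\poly(d)$ depends on $\alpha$ and $B$. Running times count real arithmetic operations, with Gaussian sampling, the Gaussian distribution function $\Phi$ and its density $\Phi'$, and singular value decompositions as polynomial-time primitives.

{\bf Notation.} We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\norm{\cdot}_\op$ for the operator norm. For a random variable $Y$, let $\norm{Y}_q=(\E|Y|^q)^{1/q}$ and $\norm{Y}=\norm{Y}_2$. For functions of $z$, $\ip{F,f}=\E[F(z)\cdot f(z)]$. Unless stated otherwise, the weights are fixed and expectations are over $(z,\xi)$. Constants in $\lesssim$ and $O(\cdot)$ may depend on $\alpha$ and $B$, and $k$ is sufficiently large. We write $Y=O_*(s)$ if $\norm{Y}_q\le C_q s$ for every fixed $q$. By H\"older's inequality such bounds can be multiplied. We fix an even integer $m\ge100\alpha$ and put
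\[
\ell=3m,\qquad \mu=k^{-1/8},\qquad\text{so that }(4\mu)^m\le p^{-10}.
\]
Finally, $\PP$ is the space of polynomial maps $\R^k\to\R^d$ of degree at most $\ell+3$, and $\Pi$ is the orthogonal projection onto $\PP$.

\section{Related Work}

{\bf ReLU generative models.} One-layer models are treated in~\cite{WDS19,LLDD20,JKURP23}. The two-layer algorithm of~\cite{WDS19} assumes full column rank and a separability condition, which that paper obtains from exponentially many samples. Deeper models have been learned under sparsity assumptions on the connections or the activations~\cite{ABGM14,AL21}. In our model all weights are dense and each hidden unit is active with constant probability.

{\bf Polynomial activations and hardness.} Li and Dou~\cite{LD20} and Chen, Li, Li and Zhang~\cite{CLLZ23} study two-layer generators with polynomial activations. The latter work is the closest to ours. It learns smoothed quadratic maps when $k=\wt O(\sqrt d)$, and smoothed maps of odd degree $\omega$ with a constant number $r$ of neurons per output when $k=\wt O(d^{c/(\omega r)})$. For ReLU activations, Chen, Li and Li~\cite{CLL22} prove a superpolynomial statistical query lower bound in the worst case, and ask whether smoothing avoids it. Our theorem gives a positive answer for fully random weights, which is a stronger assumption than smoothing. Our condition on $k$ does not deteriorate as the width grows.

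{\bf Supervised learning.} When $z$ is observed, two-layer networks can be learned by decomposing their Hermite coefficients~\cite{JSA15,ATV21}. See~\cite{DDWZ26} for recent progress with positive output weights. We follow Awasthi, Tang and Vijayaraghavan~\cite{ATV21} in using several consecutive Hermite degrees to handle biases. Our difficulty is that Hermite coefficients are joint moments of $x$ and $z$, and $z$ is hidden.

{\bf Tensor decomposition and moment matching.} Overcomplete independent component analysis~\cite{GVX14} needs independent sources, whereas our $p$ hidden units are functions of $k\ll p$ variables. Our decomposition routine uses random contractions and singular value clipping, which come from~\cite{MSS16,SS17}. Comparing statistics of the data with those of a simulated model is the method of simulated moments~\cite{McF89}. The new ingredient is the choice of statistics.

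\section{Identifiability}
The distribution of $x$ does not change if the neurons are permuted, or if $G$ is replaced by $G\circ R$ for an orthogonal $R$. The scaling symmetry of ReLU is removed by $|w_i|=1$. There is one further ambiguity, familiar from~\cite{ATV21}. Since $\relu(-t)=\relu(t)-t$, the \emph{flip} $(a,w,b)\mapsto(a,-w,-b)$ changes a neuron by an affine function. We therefore estimate neurons up to flips, and include an affine term in the learned network. This term can be implemented with $2k+1$ extra ReLUs. If all biases are known to exceed the estimation error, their signs determine the flips.

\section{Algorithm}
Proofs of the lemmas in this section are in the appendix.

\subsection{Intuition}
If we knew $z$, we could estimate $\Pi G$ and decompose it into neurons. Principal component analysis gives an approximation $u(x)$ of $z$, and hence a first estimate of $\Pi G$. Its error is a fixed power of $1/k$, which does not decrease with more samples. Each neuron has size about $p^{-1/2}$, so this error can hide many neurons completely.

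One would like to alternate between estimating $z$ and estimating $G$. But an error in $G$ causes an error in $z$, which causes an error in $G$ again, and there is no evident reason for the loop to contract. We break the loop with an encoder $\phi(x)=D(u(x))\,x$, where $D(z)$ is a $k\times d$ matrix built from a first estimate of the neurons. For every network $\wh G$ near $G$, the response $D(z)(G-\wh G)(z)$ is affine in $z$ up to a much smaller error. Its constant and symmetric parts show up in the mean and covariance of $\phi$ and can be subtracted. Its antisymmetric part only rotates the latent space.

\begin{algorithm}[ht]
\caption{Learning an overcomplete two-layer ReLU generative model}\label{alg:main}
\KwIn{Samples of $x$, accuracy $\eps$. Set $\eta_j=2^{-j}Ck^{-5}$, and let $J$ be the first index with $\eta_J\le\eps/(C\sqrt{kp})$, for a large constant $C$.}
Compute the coarse encoder $u$ of Lemma~\ref{lem:coarse}\;
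Estimate the polynomial $S_0\in\PP$ defined by $\ip{S_0,f}=\E[x\cdot f(u(x))]$ for $f\in\PP$\;
$\wh G_0\leftarrow\textsc{Decompose}(S_0,\eta_0)$, with neurons $\wh\Theta_0$ (Lemma~\ref{lem:dec})\;
Define $\phi(x)=D_{\wh\Theta_0}(u(x))\,x$ by~\eqref{eq:D}\;
\For{$j\leftarrow0$ \KwTo $J-1$}{
 Compute $S_{j+1}$ from $\wh G_j$ by~\eqref{eq:update}\;
 $\wh G_{j+1}\leftarrow\textsc{Decompose}(S_{j+1},\eta_{j+1})$\;
}
\KwOut{$F(z)=p^{-1/2}\sum_i\wh a_i\,\relu(\wh w_i\cdot z+\wh b_i)+L(z)$, where the neurons are those of $\wh G_J$, and the affine map $L$ makes the Hermite components of $F$ and $S_J$ agree in degrees $0$ and $1$.}
\end{algorithm}

We use one standard fact throughout.

\begin{fact}\label{fact:poly}
Let $Q$ be a vector-valued polynomial of bounded degree. Then $\nabla^rQ(z)=O_*(\norm Q)$ for all $r\ge0$. If $e=O_*(s)$ with $s\lesssim1$, where $e$ may depend on $(z,\xi)$, then
\[
Q(z+e)-Q(z)=O_*(s\norm Q),\qquad Q(z+e)-Q(z)-\nabla Q(z)e=O_*(s^2\norm Q).
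\]
If $Q$ takes values in linear maps on $\R^d$, these bounds remain true after applying the maps to $\xi$.
\end{fact}
\begin{proof}
The Hermite expansion gives $\norm{\nabla^rQ}\lesssim\norm Q$, and Gaussian hypercontractivity gives the higher moments. The displayed bounds follow from the finite Taylor expansion. For the last assertion, $Q(z)\xi$ is a polynomial in $(z,\xi)$ of norm $\norm Q$.
\end{proof}

\subsection{Estimate the latent variable coarsely}
Write $\theta_i=(a_i,w_i,b_i)$ and $\Theta=(\theta_i)_{i\in[p]}$, let $A$ have columns $a_i$, and define
\[
\U=\{(a,w,b):\ 1/(2B)\le|a|\le2B,\ |w|=1,\ |b|\le B\}.
\]

\begin{claim}\label{claim:reg}
With probability $1-o(1)$ the network is \emph{regular}, meaning that all $\theta_i\in\U$, that $|w_i\cdot w_j|\le k^{-1/3}$ for $i\ne j$, and that
\[
\norm A_\op\le\sqrt p\,k^{-9},\qquad\norm G\lesssim1,\qquad
\Big\|\frac kp\sum_iw_i(w_i\cdot z+b_i)-z\Big\|\le k^{-8}.
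\]
\end{claim}
\begin{proof}
The first two properties follow from Gaussian and spherical concentration and a union bound. Chevet's inequality gives $\E\norm A_\op\lesssim\sqrt{\operatorname{tr}\Gamma}+\sqrt{p\norm\Gamma_\op}\lesssim\sqrt p\,k^{-10}$. Given the $w_i$, the quantity $\norm G^2$ is a weighted sum of i.i.d.\ non-negative Gaussian quadratic forms of mean $O(1)$, the weights being the eigenvalues of $\Gamma$. So it has mean $O(1)$ and variance $o(1)$. The last expression is the norm of a sum of independent centered terms, and its mean square is $O(k^2/p)$. Apply the inequalities of Markov and Chebyshev.
\end{proof}

\begin{lemma}\label{lem:coarse}
Fix $q_0\ge2$. With $\poly(d)$ samples and time, and with probability $1-o(1)$ over the weights and the samples, one can compute an $O(\sqrt k)$-Lipschitz map $u:\R^d\to\R^k$ such that $\norm{u(x)-Rz}_{q_0}\lesssim k^{-5}$ for some orthogonal $R$.
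\end{lemma}

The randomness of the weights is used only in these two statements. Regularity is preserved when $G$ is replaced by $G\circ R$.

\subsection{Estimate the neurons from Hermite coefficients}
Let $s_b(t)$ be $\relu(t+b)$ with its Hermite components of degree less than $\ell$ removed. A \emph{model} is a function
\[
\wh G(z)=\wh P(z)+\frac1{\sqrt p}\sum_{(a,w,b)\in\wh\Theta}a\,s_b(w\cdot z),
\]
where $\wh P$ is any polynomial of degree less than $\ell$ and $\wh\Theta\subset\U$ is finite. Flips do not change a model. The true network is a model with neurons $\Theta$ and some polynomial $P$ with $\norm P\le\norm G$. We keep the polynomial free because the low-degree errors of different neurons can add up coherently.

\begin{definition}
A model is \emph{$\Delta$-close} to $G$ if its directions have pairwise inner products at most $4\mu$ in absolute value and, after some flips, there is a partial matching between $\wh\Theta$ and $\Theta$ with $|\wh w-w|\le\mu$ on matched pairs and
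\[
\norm{\wh P-P}^2+\frac1p\Big(\sum_{\mathrm{matched}}|\wh\theta-\theta|^2+U\Big)\le\Delta^2 .
\]
Here $U$ is the total number of unmatched neurons on the two sides.
\end{definition}

\begin{lemma}\label{lem:dec}
Let $G$ be regular. There is an algorithm \textsc{Decompose} that, given $0<\eta\le1/k$ and $S\in\PP$ with $\norm{S-\Pi G}\le\eta$, returns a model that is $O(\sqrt k\,\eta)$-close to $G$. It fails with probability at most $\delta$ and runs in time $\poly(d)\log(1/(\eta\delta))$.
\end{lemma}

The loss $\sqrt k$ has an exponent independent of $\alpha$. This is what allows an arbitrary polynomial width.

\subsection{Estimate the latent variable from the kinks}
For $|b|\le B$, we want a polynomial $\psi_b$ such that, for $t\sim\N(0,1)$,
\begin{equation}\label{eq:psi}
\E[\psi_b(t)Q(t)]=0,\qquad \E[\psi_b(t)\ind\{t>-b\}Q(t)]=\E[Q(t)]\qquad\text{whenever }\deg Q\le4\ell .
\end{equation}
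Thus $\psi_b$ ignores polynomials and responds to a change of polynomial at $-b$. The functions $t^r$ and $t^r\ind\{t>-b\}$, $0\le r\le4\ell$, are linearly independent, and polynomials are dense in $L^2$. So the linear system~\eqref{eq:psi} has full row rank on polynomials of some degree. Full rank is an open condition in $b$, so by compactness one degree, depending only on $\alpha$ and $B$, works for all $|b|\le B$. Let $\psi_b$ be the solution of least $L^2$ norm within that degree. Its coefficients are smooth in $b$. The polynomial $-\psi_{-b}(-t)$ solves the same system, and this reflection preserves norms, so it equals $\psi_b(t)$.

For a finite family $\Theta'\subset\U$ define
\begin{equation}\label{eq:D}
D_{\Theta'}(z)=\frac k{\sqrt p}\sum_{(a,w,b)\in\Theta'}\psi_b(w\cdot z)\,\frac{wa^T}{|a|^2}\ \in\R^{k\times d}.
\end{equation}
This is a polynomial of bounded degree, and it is unchanged by flips. The next lemma is the core of the paper.

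\begin{lemma}\label{lem:kink}
Let $G$ be regular.
\begin{itemize}
\item[(a)] We have $G=O_*(1)$, $\norm{D_\Theta}\lesssim k$, and
\[
D_\Theta(z)G(z)=z+O_*(k^{-5/2}),\qquad(\nabla D_\Theta)(z)\,G(z)=O_*(k^{-5/2}).
\]
\item[(b)] Let $\wh G$, with neurons $\wh\Theta$, be $\Delta$-close to $G$, where $\Delta\lesssim k^{-9/2}$. Put $H=G-\wh G$. Then $H=O_*(\sqrt k\Delta)$ and $\norm{D_{\wh\Theta}-D_\Theta}\lesssim k^{3/2}\Delta$. Moreover, there is an affine map $v:\R^k\to\R^k$ with $\norm v\lesssim k\Delta$ such that
\[
D_\Theta(z)H(z)=v(z)+O_*(k^{-5/2}\Delta).
\]
\end{itemize}
\end{lemma}

\subsection{Estimate the network}
Given a model $\wh G$, we can simulate $\wh x=\wh G(z)+\sigma\xi$. For a function $\Psi$ on $\R^d$ write $[\Psi]=\E\Psi(x)-\E\Psi(\wh x)$. For $f\in\PP$ let $\Psi_f(x)=x\cdot f(\phi(x))$. The update $S'\in\PP$ is defined by
\begin{equation}\label{eq:update}
\ip{S',f}=\ip{\wh G,f}+[\Psi_f]-\ip{\wh G,(\nabla f)\,\wh v},\qquad \wh v(z)=[\phi]+\tfrac12[\phi\phi^T]z .
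\end{equation}

\begin{lemma}\label{lem:step}
There is $q_0=q_0(\alpha,B)$ with the following property. Let $G$ be regular and $\phi(x)=\wh D(u(x))x$, where $u$ is $O(\sqrt k)$-Lipschitz, $\wh D$ has the form~\eqref{eq:D}, and
\begin{equation}\label{eq:hyp}
\norm{u(x)-z}_{q_0}\lesssim k^{-7/2},\qquad\norm{\wh D-D_\Theta}\lesssim k^{-5/2}.
\end{equation}
If $\wh G$ is $\Delta$-close to $G$ with $\Delta\lesssim k^{-9/2}$, then there is an antisymmetric matrix $\Omega$ with
\[
|\Omega|\lesssim k\Delta,\qquad\norm{S'-\Pi(G\circ e^{-\Omega})}\lesssim\Delta/k .
\]
The constant in the first bound does not depend on the constants in~\eqref{eq:hyp}. The conclusion still holds if $[\phi]$, $[\phi\phi^T]$ and the functional $f\mapsto[\Psi_f]$ are known only to error $\Delta/k$. The statistics involved have second moments at most $\poly(d)$ under both $x$ and $\wh x$.
\end{lemma}

\begin{theorem}\label{thm:main}
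In the setting of Definition~\ref{def:model}, let $\eps\in(0,1)$. Algorithm~\ref{alg:main} uses $\poly(d)/\eps^2$ samples and $\poly(d)\,\eps^{-2}\log^2(2/\eps)$ time. With probability $1-o(1)$ as $k\to\infty$, uniformly in $\eps$, it returns a network $F$ with exactly $p$ neurons and an affine term such that, for some orthogonal $R$ and after a permutation and flips,
\[
\norm{F-G\circ R}\le\eps,\qquad
\big|(\wh a_i,\wh w_i,\wh b_i)-(a_i,R^Tw_i,b_i)\big|\le\eps\quad\text{for all }i\in[p].
\]
The probability is over the weights, the samples and the algorithm.
\end{theorem}

\begin{proof}
Assume that $G$ is regular and that Lemma~\ref{lem:coarse} succeeds with the $q_0$ of Lemma~\ref{lem:step}, enlarged if needed for the next estimate. After rotating the latent space, $\norm{u(x)-z}_{q_0}\lesssim k^{-5}$. For $f\in\PP$ with $\norm f=1$, Fact~\ref{fact:poly} and $G=O_*(1)$ give
\[
\E[x\cdot f(u(x))]=\E[x\cdot f(z)]+O(k^{-5})=\ip{G,f}+O(k^{-5}).
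\]
These statistics have variance $O(1)$ and $\dim\PP\le\poly(d)$. Hence $\poly(d)$ fresh samples give $\norm{S_0-\Pi G}\le\eta_0$. Let $\Delta_j=O(\sqrt k\,\eta_j)$ be the closeness guaranteed by Lemma~\ref{lem:dec}. Then $\Delta_0\lesssim k^{-9/2}$, and $\norm{D_{\wh\Theta_0}-D_\Theta}\lesssim k^{-3}$ by Lemma~\ref{lem:kink}(b).

We show by induction that $\norm{S_j-\Pi(G\circ R_j)}\le\eta_j$, where $R_0=I$, $R_{j+1}=R_je^{-\Omega_j}$, and $\Omega_j$ is antisymmetric with $|\Omega_j|\lesssim k\Delta_j$. Suppose this holds up to $j$. Summing a geometric series gives $|R_j-I|\lesssim k^{-7/2}$. The network $G_j=G\circ R_j$ is regular and generates the same distribution as $G$. For $x=G_j(z)+\sigma\xi$ we have $\norm{u(x)-R_jz}_{q_0}\lesssim k^{-5}$, and the matrix~\eqref{eq:D} of $G_j$ is $R_j^TD_\Theta(R_jz)$. Since $(R_j-I)z=O_*(k^{-7/2})$ and $\norm{D_\Theta}\lesssim k$, Fact~\ref{fact:poly} shows that~\eqref{eq:hyp} holds for $G_j$, with constants independent of $j$. The model $\wh G_j$ is $\Delta_j$-close to $G_j$. So Lemma~\ref{lem:step} gives
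\[
\norm{S_{j+1}-\Pi(G\circ R_{j+1})}\lesssim\Delta_j/k\lesssim\eta_j/\sqrt k,
\]
which is at most $\eta_{j+1}$ for large $k$.

At the end, $\sqrt p\,\Delta_J\le c\eps$ for a small constant $c$. Thus $U<1$, every neuron is matched, and $\sum_i|\wh\theta_i-\theta_i|^2\le c^2\eps^2$, where the $\theta_i$ are now the neurons of $G_J$. The part of $a\,\relu(w\cdot z+b)$ of Hermite degree at least $2$ is flip-invariant, and is an $O(1)$-Lipschitz function of $\theta\in\U$ in $L^2$. Therefore
\[
\norm{F-G_J}\le\eta_J+O(p^{-1/2})\sum_i|\wh\theta_i-\theta_i|\le\eps .
\]

The encoder $\phi$ is the same in all rounds. So the expectations over $x$ are estimated once, to the accuracy needed in the last round. By Chebyshev's inequality, $\poly(d)/\eps^2$ fresh samples suffice. In round $j$ we allow failure probability $1/(k(j+1)^2)$ for \textsc{Decompose} and for the simulation. The simulation then costs $\poly(d)(j+1)^2/\eta_j^2$. Summing over $j\le J$ proves the time bound.
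\end{proof}

\begin{corollary}\label{cor:dist}
With the same probability, the law of $F(z)+\sigma\xi$ is within $2$-Wasserstein distance $\eps$ of the law of $x$. If $\sigma>0$, total variation distance $\eps$ is achieved with $\poly(d)/(\sigma\eps)^2$ samples in time $\poly(d,1/\sigma,1/\eps)$.
\end{corollary}
\begin{proof}
Couple $F(z)+\sigma\xi$ with $G(Rz)+\sigma\xi$. Given $z$, the two Gaussians are at total variation distance at most $|F(z)-G(Rz)|/\sigma$. For the second assertion, run the algorithm with accuracy $\sigma\eps$.
\end{proof}

\section{Lower Bound}
\begin{theorem}\label{thm:lower}
Let $\eps\le1/4$. An algorithm that learns the model of Definition~\ref{def:model} to $2$-Wasserstein distance $\eps$ with probability $2/3$ needs $\Omega(1/(k\eps^2))$ samples, even if $b=0$ and $\sigma=0$.
\end{theorem}
\begin{proof}
Draw $G$ with all $\lambda_i=1$. Then $G'=(1+4\eps)G$ is a draw with all $\lambda_i=1+4\eps$. As in Claim~\ref{claim:reg}, $\norm G^2=1/2+o(1)$ with probability $1-o(1)$. In that case the two output laws are at distance at least $\norm{G'}-\norm G>2\eps$. So the learner distinguishes them with advantage $1/3-o(1)$. But $G'(z)=G((1+4\eps)z)$, so by data processing their KL divergence is at most $16k\eps^2$ per sample. Pinsker's inequality finishes the proof.
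\end{proof}

\section{Open Problems}
{\bf Larger latent dimension.} Our Taylor expansions need a coarse encoder whose Euclidean error is small. We do not know how to treat $d=k^{1+c}$ for small $c$, or the non-injective case $d<k$.

{\bf Smoothed weights.} Lemmas~\ref{lem:dec}--\ref{lem:step} hold for every regular network, but Lemma~\ref{lem:coarse} uses the rotation invariance of the law of $w_i$. The smoothed problem of~\cite{CLL22} is not settled here.

{\bf More layers.} Our proof uses the joint Gaussianity of the pre-activations. This fails beyond the first hidden layer, so deep networks with arbitrary polynomial widths need a further idea.

\section{Conclusion}
A two-layer ReLU generator with random weights and a low-dimensional latent space can be learned from its outputs in polynomial time at any sufficiently large polynomial width, with bounded biases of either sign and with additive noise. The algorithm never inverts the output layer. It matches moments through an encoder that turns errors in the network into affine maps of the latent space.

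\begin{thebibliography}{JKURP23}\small
\bibitem[ABGM14]{ABGM14} S.~Arora, A.~Bhaskara, R.~Ge, T.~Ma. Provable bounds for learning some deep representations. ICML 2014.
\bibitem[AL21]{AL21} Z.~Allen-Zhu, Y.~Li. Forward super-resolution: how can GANs learn hierarchical generative models for real-world distributions. arXiv:2106.02619.
\bibitem[ATV21]{ATV21} P.~Awasthi, A.~Tang, A.~Vijayaraghavan. Efficient algorithms for learning depth-2 neural networks with general ReLU activations. NeurIPS 2021.
\bibitem[CLL22]{CLL22} S.~Chen, J.~Li, Y.~Li. Learning (very) simple generative models is hard. NeurIPS 2022.
\bibitem[CLLZ23]{CLLZ23} S.~Chen, J.~Li, Y.~Li, A.~R.~Zhang. Learning polynomial transformations. arXiv:2204.04209; STOC 2023.
\bibitem[DDWZ26]{DDWZ26} I.~Diakonikolas, J.~Diakonikolas, P.~Wang, N.~Zarifis. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940.
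\bibitem[GVX14]{GVX14} N.~Goyal, S.~Vempala, Y.~Xiao. Fourier PCA and robust tensor decomposition. STOC 2014.
\bibitem[JKURP23]{JKURP23} A.~Jalal, J.~Kang, A.~Uppal, K.~Ramchandran, E.~Price. Learning a 1-layer conditional generative model in total variation. NeurIPS 2023.
\bibitem[JSA15]{JSA15} M.~Janzamin, H.~Sedghi, A.~Anandkumar. Beating the perils of non-convexity: guaranteed training of neural networks using tensor methods. arXiv:1506.08473.
\bibitem[LD20]{LD20} Y.~Li, Z.~Dou. Making method of moments great again? How can GANs learn distributions. arXiv:2003.04033.
\bibitem[LLDD20]{LLDD20} Q.~Lei, J.~D.~Lee, A.~G.~Dimakis, C.~Daskalakis. SGD learns one-layer networks in WGANs. ICML 2020.
\bibitem[McF89]{McF89} D.~McFadden. A method of simulated moments for estimation of discrete response models without numerical integration. Econometrica 57, 1989.
\bibitem[MSS16]{MSS16} T.~Ma, J.~Shi, D.~Steurer. Polynomial-time tensor decompositions with sum-of-squares. FOCS 2016.
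\bibitem[SS17]{SS17} T.~Schramm, D.~Steurer. Fast and robust tensor decomposition with applications to dictionary learning. COLT 2017.
\bibitem[Tro12]{Tro12} J.~A.~Tropp. User-friendly tail bounds for sums of random matrices. Found.\ Comput.\ Math.\ 12, 2012.
\bibitem[WDS19]{WDS19} S.~Wu, A.~G.~Dimakis, S.~Sanghavi. Learning distributions generated by one-layer ReLU networks. arXiv:1909.01812; NeurIPS 2019.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:coarse}}
Let $c_r(b)$ be the coefficients of $\relu(t+b)$ in the orthonormal Hermite basis. Integration by parts gives
\begin{equation}\label{eq:herm}
c_1(b)=\Phi(b),\qquad c_r(b)=\Phi'(b)\,\mathrm{He}_{r-2}(-b)/\sqrt{r!}\quad(r\ge2).
\end{equation}
In particular $c_1,c_2\asymp1$ on $[-B,B]$. Put $h_i(t)=\relu(t+b_i)-c_0(b_i)$ and $\bar G=G-\E G$. Let $\K$ and $\K_0$ be the integral operators on $L^2(\N(0,I_k))$ with kernels
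\[
K(z,z')=\bar G(z)\cdot\bar G(z'),\qquad K_0(z,z')=\frac1p\sum_i\lambda_i^2\,\E_w[h_i(w\cdot z)h_i(w\cdot z')],
\]
where $w$ is uniform on the sphere. Set $q=6q_0+6$.

{\bf Step 1: the kernels are close.} Given $z,z'$ and the $w_i$, the value $K(z,z')$ is a sum of i.i.d.\ products of two Gaussians, weighted by the eigenvalues of $\Gamma$. Its conditional mean is $p^{-1}\sum_i\lambda_i^2h_i(w_i\cdot z)h_i(w_i\cdot z')$. Given $z,z'$, this is an average of independent terms, and its mean is $K_0(z,z')$. Unconditionally, $h_i(w_i\cdot z)$ has bounded moments of every fixed order. Two applications of the Marcinkiewicz--Zygmund inequality show that $K-K_0$ has $L^q$ norm $O(|\Gamma|+p^{-1/2})=O(k^{-10})$ over the weights and $(z,z')$ jointly. So with probability $1-o(1)$ over the weights,
\begin{equation}\label{eq:K}
\norm{K-K_0}_q\le k^{-9}.
\end{equation}

{\bf Step 2: the top eigenfunctions of $\K_0$.} We have $\ip{f,\K_0f}=p^{-1}\sum_i\lambda_i^2\E_w\ip{f,h_i(w\cdot z)}^2$. Let $\V$ be spanned by the coordinates of $z$ and by $\zeta=(|z|^2-k)/\sqrt{2k}$. For $f=v\cdot z+\beta\zeta$, the inner product is $c_1(b_i)\,v\cdot w+\beta c_2(b_i)/\sqrt k$. So the form is $\asymp\norm f^2/k$ on $\V$.

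On $\V^\perp$ the form is $O(k^{-3/2})\norm f^2$. Indeed, the quadratic part of $f$ corresponds to a traceless symmetric matrix $M$, and $\E_w(w^TMw)^2=2|M|^2/(k(k+2))$. The contribution of higher degrees is bounded by the norm of the operator on the sphere with kernel $\sum_{r\ge3}c_r(b_i)^2(w\cdot w')^r$. By Schur's test this norm is $O(\E|w\cdot w'|^3)=O(k^{-3/2})$.

Hence $\K_0$ has $k+1$ eigenvalues $\asymp1/k$, and all others are $O(k^{-3/2})$. A unit vector in $\V^\perp$ has projection $O(k^{-1/4})$ on the top eigenspace, so this eigenspace makes an angle $o(1)$ with $\V$. The projection onto it commutes with the orthogonal group. Projecting $z$ and $\zeta$ and normalizing, we obtain an orthonormal eigenbasis $\bar Y=(Y,Y_0)$, where
\[
Y=\varrho(|z|)\,z/|z|\in\R^k,\qquad Y_0\text{ is radial and centered},\qquad\norm{Y_0-\zeta}=o(1).
\]
On functions of the form $\varrho(|z|)z(j)/|z|$, the operator acts on the profile $\varrho$ through the kernel
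\[
\frac1{k^2p}\sum_i\lambda_i^2e_i(r)e_i(r'),\qquad e_i(r)=k\,\E_w[w(1)\,\relu(rw(1)+b_i)].
\]
Here $e_i(0)=0$ and $e_i'(r)=k\E[w(1)^2\ind\{rw(1)>-b_i\}]\in[0,1]$, and $e_i'(r)\gtrsim1$ for $r\ge\sqrt k/2$. The kernel is non-negative and its top eigenvalue is simple, so we may take $\varrho\ge0$. The eigenvalue equation then makes $\varrho$ a non-negative combination of the $e_i$. Since $\E\varrho(|z|)^2=k$, the coefficients sum to $\asymp1$. Thus
\begin{equation}\label{eq:rho}
\varrho(0)=0,\qquad0\le\varrho'\lesssim1,\qquad\varrho'\gtrsim1\text{ on }[\sqrt k/2,\infty).
\end{equation}
If $\kappa\asymp1/k$ is the eigenvalue of $Y_0$, then $Y_0=(\kappa p)^{-1}\sum_i\lambda_i^2\beta_i\E_wh_i(w\cdot z)$, where $\beta_i=\ip{Y_0,h_i(w\cdot z)}$ and $p^{-1}\sum_i\lambda_i^2\beta_i^2=\kappa$. Each $\E_wh_i(w\cdot z)$ is $k^{-1/2}$-Lipschitz. So $Y_0$, and hence $\bar Y$, is $O(1)$-Lipschitz. By Gaussian concentration and Minkowski's inequality, $M\bar Y=O_*(|M|)$ for every matrix $M$.

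By symmetry, $\E[\bar Y|\bar Y|^2]=(0,\tau)$ with $\tau=\E[Y_0\varrho(|z|)^2]+\E Y_0^3$. The function $\varrho^2$ is non-decreasing, and its derivative is $\gtrsim r$ for $r\ge3\sqrt k/4$. Writing a covariance with two independent copies of $|z|$ gives $\operatorname{Cov}(|z|^2,\varrho^2)\gtrsim k$. The Poincar\'e inequality gives $\operatorname{Var}(\varrho^2)\lesssim k$. Since $\norm{Y_0-\zeta}=o(1)$ and $\E Y_0^3=O(1)$, we get $\tau\gtrsim\sqrt k$.

{\bf Step 3: principal components.} Let $\Lambda$ and $V$ contain the top $k+1$ eigenvalues and eigenvectors of $\operatorname{Cov}(G)=\operatorname{Cov}(x)-\sigma^2I$. The coordinates of $Y'=\Lambda^{-1/2}V^T\bar G$ are the top orthonormal eigenfunctions of $\K$. By~\eqref{eq:K}, $\K-\K_0$ has Hilbert--Schmidt norm at most $k^{-9}$, while the gap is $\asymp1/k$. So $\norm{\Lambda^{-1}}_\op\lesssim k$, and the Davis--Kahan theorem gives $\norm{Y'-O\bar Y}\lesssim k^{-8}$ for an orthogonal $O$. To pass to $L^q$, write
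\[
Y'=\Lambda^{-1}\big((\K-\K_0)Y'+\K_0(Y'-O\bar Y)\big)+M\bar Y,
\]
where the matrix $M$ is defined by $M\bar Y=\Lambda^{-1}O\K_0\bar Y$. Apply Bessel's inequality to $(\K-\K_0)Y'$ and Cauchy--Schwarz to $\K_0(Y'-O\bar Y)$, pointwise in $z$. With~\eqref{eq:K} and $\norm{K_0}_q\lesssim1$, this gives $\norm{Y'-M\bar Y}_q\lesssim k^{-7}$. Then $|M-O|=\norm{(M-O)\bar Y}\lesssim k^{-7}$, so $\norm{Y'-O\bar Y}_q\lesssim k^{-7}$.

Let $\bar y(x)=\Lambda^{-1/2}V^T(x-\E x)$. The noise adds $O_*(k\sigma)$, so $\norm{\bar y-O\bar Y}_q\lesssim k^{-7}$. Because of the spectral gap, this remains true, for another $O$, when the mean and covariance are estimated from $\poly(d)$ samples. The vector $\E[\bar y|\bar y|^2]$ is within $O(k^{-6})$ of the image of $(0,\tau)$ under $O$, so an estimate of it gives that direction to error $O(k^{-13/2})$. Let $y\in\R^k$ be the coordinates of $\bar y$ in the orthogonal complement of the estimate. Then $y$ is an affine, $O(\sqrt k)$-Lipschitz function of $x$, and for an orthogonal $R$,
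\begin{equation}\label{eq:y}
\norm{y-RY}_q\lesssim k^{-6}.
\end{equation}

{\bf Step 4: correcting the radius.} Put $\delta=k^{-5}$ and $\gamma=k^{-6q_0}$. Let $F_k$ be the distribution function of $|z|$, and let $I=\{r:\gamma\le F_k(r)\le1-\gamma\}$. This interval lies within $O(\sqrt{\log k})$ of $\sqrt k$. The density of $|z|$ is log-concave and is $\asymp1$ at the median, so it is $\gtrsim\min(F_k,1-F_k)$. Hence an interval of length $\delta$ with an endpoint in $I$ has probability $\gtrsim\gamma\delta$. By~\eqref{eq:y}, the event $|y-RY|>\delta$ has probability $O(k^{-q})=o(\gamma\delta)$.

Estimate the distribution function of $|y|$ uniformly to error $o(\gamma\delta)$, using $\poly(k)$ samples. For $r\in I$, the empirical $F_k(r)$-quantile $y_r$ then lies between $\varrho(r-\delta)-\delta$ and $\varrho(r+\delta)+\delta$. So $y_r=\varrho(r)+O(\delta)$. Take a grid on $I$ whose spacing is a large constant times $\delta$. Let $\pi$ be the piecewise linear function with $\pi(0)=0$ and $\pi(y_r)=r$ at the grid points, constant after the last one. By~\eqref{eq:rho}, $\pi$ is well defined and $O(1)$-Lipschitz, and $\pi(\varrho(r))=r+O(\delta)$ on $I$.

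Set $u(x)=\pi(|y|)\,y/|y|$. This is an $O(1)$-Lipschitz function of $y$, and
\[
|u(x)-Rz|\lesssim|y-RY|+\delta+(\sqrt k+|z|)\ind\{|z|\notin I\}.
\]
The last term has $L^{q_0}$ norm $O(\sqrt k\,\gamma^{1/q_0})=o(\delta)$. \qed

\section{Proof of Lemma~\ref{lem:dec}}
Let $\wh P$ be the part of $S$ of Hermite degree less than $\ell$. Then $\norm{\wh P-P}\le\eta$. Identify Hermite components isometrically with symmetric tensors. Then $\sqrt p\,(S-\wh P)$ becomes a tensor with three modes,
\[
T=\sum_i\tau(\theta_i)\otimes w_i^{\otimes m}\otimes w_i^{\otimes m}+Z,\qquad
\tau(\theta)=\big(c_r(b)\,a\otimes w^{\otimes(r-2m)}\big)_{r=\ell}^{\ell+3},
\]
with $|Z|\le\nu:=\sqrt p\,\eta$. Each summand is flip-invariant. Consecutive Hermite polynomials have no common zero, so~\eqref{eq:herm} gives $c_*\le|\tau(\theta)|\lesssim1$ on $\U$ for a constant $c_*>0$.

{\bf Step 1: clipping.} The unit vectors $\tau(\theta_i)/|\tau(\theta_i)|$ have pairwise inner products $O(p^{-10})$, and so do the $w_i^{\otimes m}$. They are therefore within $O(p^{-9})$ of orthonormal systems $(v_i)$ and $(y_i)$. So $T/c_*$ is within $\nu'=O(\nu+p^{-8})$ of $\sum_i\beta_iv_i\otimes y_i\otimes y_i$, where all $\beta_i\ge1$.

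For each mode in turn, flatten the tensor along that mode and replace each singular value $s$ by $\min(s,1)$. Then symmetrize the last two modes. These operations are Euclidean projections onto convex sets, so they are $1$-Lipschitz. They send the ideal tensor to $T^\circ=\sum_iv_i\otimes y_i\otimes y_i$. Each clipping applies a contraction to one mode, so it does not increase the operator norms of the other flattenings. We obtain $\wt T=T^\circ+\wt Z$ with $|\wt Z|\le\nu'$, and all three flattenings of $\wt T$ have operator norm at most $1$.

{\bf Step 2: candidate directions.} Put $\zeta=\mu^2/100$ and $\zeta'=c\zeta$ for a small constant $c$. Call $i$ \emph{good} if $|\wt Z(v_i,\cdot,\cdot)|\le\zeta'$ and $|\wt Z(\cdot,y_i,\cdot)|\le\zeta'$. By Bessel's inequality, all but $O(\nu'^2/\mu^4)$ indices are good. One trial proceeds as follows.
\begin{enumerate}
\item Draw a standard Gaussian $g$, and let $y$ be a top unit eigenvector of $\wt T(g,\cdot,\cdot)$.
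\item Replace $y$ by a top unit eigenvector of $\wt T(\wt T(\cdot,y,y),\cdot,\cdot)$, and repeat this $O(\log k)$ times.
\item Let $\bar w$ be the top left singular vector of $y$, reshaped as a $k\times k^{m-1}$ matrix. Accept $\bar w$ if $|\wt T(\cdot,\bar y,\bar y)|\ge1-\zeta$, where $\bar y=\bar w^{\otimes m}$.
\end{enumerate}
Fix a good $i$ and write $g=tv_i+g^\perp$. For symmetric $n\times n$ matrices with $\sum_aM_a^2\preceq I$ and independent standard Gaussians $g_a$, one has $\Pr[\norm{\sum_ag_aM_a}_\op\ge s]\le2ne^{-s^2/2}$~\cite[Theorem 4.1]{Tro12}. With $s^2=2\log(4k^m)$, the bound on the second flattening gives $\norm{\wt T(g^\perp,\cdot,\cdot)}_\op\le s$ with probability at least $1/2$. Independently, $t\ge100s$ with probability $k^{-O(1)}$. On these events $\wt T(g,\cdot,\cdot)/t$ is within $0.01+\zeta'$ of $y_iy_i^T$ in operator norm. So, up to sign, $y=y_i+e$ with $|e|\le0.05$.

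Since $y_i\cdot e=-|e|^2/2$, the vector
\[
\wt T(\cdot,y,y)=(1-|e|^2)v_i+\wt Z(\cdot,y_i,y_i+2e)+\wt T(\cdot,e,e)
\]
is within $2|e|^2+2\zeta'$ of $v_i$. The next matrix is thus within $2|e|^2+3\zeta'$ of $y_iy_i^T$, and the next error is at most $6|e|^2+9\zeta'$. The trial ends with $\bar w$ within $O(\zeta')$ of $\pm w_i$, and $\bar w$ is accepted if $c$ is small. After $\poly(k)\log(2/\delta)$ trials this has happened for every good $i$, with probability $1-\delta$.

{\bf Step 3: selection.} Keep a maximal set of accepted vectors $\bar w_j$ with pairwise inner products at most $\mu$ in absolute value. Match $j$ with $i$ if $\bar w_j$ is within $\mu/4$ of $\pm w_i$. This is a partial matching.

If $|\wt Z(\cdot,\bar y_j,\bar y_j)|\le\zeta$, then $\sum_i(\bar y_j\cdot y_i)^4\ge(1-2\zeta)^2$. So $|\bar y_j\cdot y_i|\ge1-2\zeta$ for some $i$. It follows that $|\bar w_j\cdot w_i|\ge1-3\zeta$, and $j$ is matched. For any set of at most $3p$ kept vectors, the Gram matrix of the $\bar y_j\otimes\bar y_j$ has norm at most $2$. So such a set contains at most $2\nu'^2/\zeta^2<p$ unmatched vectors. Hence fewer than $2p$ vectors are kept, and $O(\nu'^2/\mu^4)$ of them are unmatched.

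Suppose a good $i$ is unmatched. Its accurate candidate was not kept, so $|\bar w_j\cdot w_i|>\mu/2$ for some kept $j$. This $j$ is unmatched, because $k^{-1/3}+\mu/4<\mu/2$. If one unit vector has such an inner product with $n$ of the $w_i$, then $n\mu^2/4\le1+nk^{-1/3}$, so $n\le8/\mu^2$. In total, $U\lesssim\nu'^2/\mu^6\le k\nu'^2$. If $\nu<p^{-8}$ this forces $U=0$. In either case $U\lesssim k\nu^2$.

{\bf Step 4: fitting the neurons.} Let $\U_j=\{\theta\in\U:|w-\bar w_j|\le\mu/4\}$. From an approximation to $(w\cdot\bar w_j)^{2m}\tau(\theta)$ with error $e$, where $\theta\in\U_j$, we can find a point of $\U_j$ within $O(e)$ of $\theta$ as follows. The flattening along the last tensor index has rank one and norm $\asymp1$. Its singular vector gives $w$, with the sign fixed by $\bar w_j$. Contracting with powers of $w$ and rescaling gives
\[
g_n=\Phi'(b)\,\mathrm{He}_n(-b)\,a,\qquad \ell-2\le n\le\ell+1 .
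\]
These satisfy $g_{n+1}+ng_{n-1}=-bg_n$ for $n=\ell-1,\ell$, and $|g_{\ell-1}|+|g_\ell|\gtrsim1$. Least squares gives $b$ and then $a$. Finally we take a nearest point of $\U_j$. Each operation amplifies the error by $O(1)$ if $e$ is below a constant. For larger $e$, any point of $\U_j$ will do.

Start with arbitrary $\wh\theta_j\in\U_j$. In each round, apply this procedure for every $j$ to
\[
T(\cdot,\bar y_j,\bar y_j)-\sum_{l\ne j}(\wh w_l\cdot\bar w_j)^{2m}\tau(\wh\theta_l).
\]
For matched $j$, let $e_j$ be the distance from $\wh\theta_j$ to the true neuron, flipped to lie in $\U_j$. For $l\ne j$, the map $\theta\mapsto(w\cdot\bar w_j)^{2m}\tau(\theta)$ has size and Lipschitz constant $O(p^{-10})$ on $\U_l$. It has the same size at every unmatched true neuron. So the new errors satisfy
\[
e_j'\lesssim|Z(\cdot,\bar y_j,\bar y_j)|+p^{-10}\Big(\sum_le_l+U\Big),\qquad
\sum_je_j'^2\lesssim\nu^2+p^{-18}\Big(\sum_le_l^2+U\Big).
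\]
After $O(\log(1/\eta))$ rounds, $\sum_je_j^2\lesssim\nu^2+U\lesssim kp\eta^2$. The requirements on the directions hold because $\wh\theta_j\in\U_j$. \qed

\section{Proof of Lemma~\ref{lem:kink}}
Call $\chi:\R\to\R$ \emph{flat} if $|\chi(t)|\le C(1+|t|)^C$ for a constant $C$, and $\chi$ is orthogonal under $\N(0,1)$ to all polynomials of degree less than $2m$. Flat functions of nearly orthogonal directions behave like independent centered variables, even when there are far more than $k$ directions.

\begin{lemma}\label{lem:flat}
Take at most $2p$ unit vectors with $|w_i\cdot w_j|\le4\mu$ for $i\ne j$, and put $t_i=w_i\cdot z$. For flat functions $\chi_i,\wt\chi_i$ and vectors $y_i,y_{ij}$ in any Euclidean space,
\[
\sum_iy_i\chi_i(t_i)=O_*\Big(\big(\textstyle\sum_i|y_i|^2\big)^{1/2}\Big),\qquad
\displaystyle\sum_{i\ne j}y_{ij}\chi_i(t_i)\wt\chi_j(t_j)=O_*\Big(\big(\textstyle\sum_{i\ne j}|y_{ij}|^2\big)^{1/2}\Big).
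\]
\end{lemma}
\begin{proof}
Take a bounded number of distinct indices and functions $F_i$ of bounded polynomial growth, $s$ of which are flat. We claim that
\begin{equation}\label{eq:decouple}
\Big|\E\prod_iF_i(t_i)\Big|\lesssim\mu^{ms}.
\end{equation}
Let $I+M$ be the covariance of these $t_i$, and let $h(\lambda)$ be the expectation under the covariance $I+\lambda M$, $0\le\lambda\le1$. The $n$-th derivative in $\lambda$ of the density is the density times a polynomial of degree at most $2n$ with coefficients $O(\mu^n)$. Hence $h^{(n)}=O(\mu^n)$. If $n<ms$, each monomial has degree less than $2m$ in one of the flat variables. The variables are independent at $\lambda=0$, so $h^{(n)}(0)=0$. Taylor's theorem gives~\eqref{eq:decouple}.

Now expand an even moment $q$ of either sum, and group the terms by the pattern of equalities among the indices. Consider a pattern in which $s$ indices occur exactly once. The expectation in each term is $O(\mu^{ms})$ by~\eqref{eq:decouple}. If every summation index occurs in at least two factors, a sum of products of non-negative arrays is at most the product of their Euclidean norms. This follows by applying Cauchy--Schwarz one index at a time. Insert an all-ones vector as a second factor for each of the $s$ single indices. The pattern then contributes $O(\mu^{ms}(2p)^{s/2})(\sum|y|^2)^{q/2}$. Finally $\mu^m\sqrt{2p}\le1$, and the number of patterns is bounded.
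\end{proof}

The functions $s_b$, $s_b'$, $\partial_bs_b$ and $\partial_b\psi_b$ are flat. So are $t^r\psi_b$ and $t^r\psi_b'$ for $0\le r\le2\ell$. Up to polynomials of degree less than $\ell$, the function $s_b$ equals $(t+b)\ind\{t>-b\}$, and both $s_b'$ and $\partial_bs_b$ equal $\ind\{t>-b\}$. Hence~\eqref{eq:psi} shows that
\begin{equation}\label{eq:self}
\psi_bs_b-(t+b),\qquad\psi_bs_b'-1,\qquad\psi_b\,\partial_bs_b-1
\end{equation}
are orthogonal to all polynomials of degree at most $3\ell$, and so are flat. Subtracting the second from the derivative of the first shows that $\psi_b's_b$ is flat too.

Call a family $\Theta'=((a_i,w_i,b_i))_i\subset\U$ \emph{admissible} if it has at most $2p$ members, $|w_i\cdot w_j|\le4\mu$ for $i\neq j$, and $\sum_ia_ia_i^T\preceq pk^{-8}I$. A \emph{variation of size $s$} at $\Theta'$ is a function
\[
V=Q+\frac1{\sqrt p}\sum_jV_j,\qquad
V_j=\dot a_j\,s_{b_j}(t_j)+a_j\dot b_j\,\partial_bs_{b_j}(t_j)+a_j\,s_{b_j}'(t_j)\,(\dot w_j\cdot z),
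\]
where $Q$ is a polynomial of degree less than $\ell$ and $\norm Q^2+p^{-1}\sum_j|(\dot a_j,\dot w_j,\dot b_j)|^2\le s^2$. Write $\bar a_i=a_i/|a_i|^2$ and $\psi_i=\psi_{b_i}(t_i)$.

\begin{lemma}\label{lem:var}
For a variation of size $s$ at an admissible family, $V=O_*(\sqrt k\,s)$ and $D_{\Theta'}V=v+O_*(k^{-5/2}s)$, where
\[
v(z)=\frac kp\sum_iw_i\big((\bar a_i\cdot\dot a_i)(w_i\cdot z+b_i)+\dot b_i+\dot w_i\cdot z\big),\qquad\norm v\lesssim ks .
\]
\end{lemma}
\begin{proof}
In any sum containing the factors $\dot w_j\cdot z$, we put $\dot w_j^T$ into the coefficient, apply Lemma~\ref{lem:flat}, and then multiply by $z=O_*(\sqrt k)$. With Fact~\ref{fact:poly} for $Q$, this gives the bound on $V$. The bound on $v$ is the triangle inequality. Now split
\[
D_{\Theta'}V=\frac k{\sqrt p}\sum_iw_i\psi_i\,(\bar a_i\cdot Q)+\frac kp\sum_{i\ne j}w_i\psi_i\,(\bar a_i\cdot V_j)+\frac kp\sum_iw_i\psi_i\,(\bar a_i\cdot V_i).
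\]

For the first sum put $Q_i=\bar a_i\cdot Q$, so that $\sum_i\norm{Q_i}^2\lesssim pk^{-8}s^2$. Hypercontractivity gives $\E[\psi_i^2Q_i^2]\lesssim\norm{Q_i}^2$. For $i\ne j$, the conditional expectation of $Q_iQ_j$ given $(t_i,t_j)$ is a polynomial of degree at most $2\ell$ with coefficients $O(\norm{Q_i}\norm{Q_j})$. So~\eqref{eq:decouple} gives $|\E[\psi_i\psi_jQ_iQ_j]|\lesssim p^{-10}\norm{Q_i}\norm{Q_j}$. The first sum therefore has $L^2$ norm $O(k^{-3}s)$. It is a polynomial of bounded degree, so it is $O_*(k^{-3}s)$.

The second sum splits into three sums of the form in Lemma~\ref{lem:flat}. For each $j$, admissibility gives $\sum_i(\bar a_i\cdot\dot a_j)^2\lesssim pk^{-8}|\dot a_j|^2$ and $\sum_i(\bar a_i\cdot a_j)^2\lesssim pk^{-8}$. So the squares of the coefficients add up to $O(p^2k^{-8}s^2)$. Including the factors $k/p$ and $\sqrt k$, the second sum is $O_*(k^{-5/2}s)$.

The third sum equals $v$ plus a combination of the flat functions~\eqref{eq:self}. By Lemma~\ref{lem:flat}, this combination is $O_*(k^{3/2}p^{-1/2}s)$.
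\end{proof}

{\bf Part (a).} The bounds on $G$ and $D_\Theta$ follow from Lemma~\ref{lem:flat} and $\norm P\lesssim1$. The family $\Theta$ is admissible. The function $G$ is itself a variation of size $O(1)$, with $Q=P$, $\dot a_i=a_i$, $\dot w_i=0$ and $\dot b_i=0$. By regularity, its affine map is $v=z+O_*(k^{-8})$. This proves the first identity.

For the second, $(\nabla D_\Theta)G=kp^{-1/2}\sum_iw_iw_i^T\psi_{b_i}'(t_i)(\bar a_i\cdot G)$. Split it into three sums as above. The first two are bounded in the same way, with $\psi'$ in place of $\psi$. The third is $O_*(k/\sqrt p)$, because $\psi_b's_b$ is flat.

{\bf Part (b).} Join each matched pair by a path in $\U$, indexed by $t\in[0,1]$, of speed $O(|\wh\theta-\theta|)$, along which the direction follows the shorter great-circle arc. Let $\Theta_t$ be the family of matched neurons at time $t$. Its directions stay within $\mu$ of the true ones. The matrices of output weights of $\Theta_t$ and $\wh\Theta$ have operator norm at most $\norm A_\op+O(\sqrt p\,\Delta)\le\sqrt p\,k^{-4}$. So these families are admissible.

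Let $\Theta'$ be $\wh\Theta$ or some $\Theta_t$. Then $D_{\Theta'}-D_\Theta$ consists of terms of unmatched neurons and an integral of derivatives along the paths. These involve the flat functions $\psi_b$, $\partial_b\psi_b$ and $\psi_b'$, the last with a factor $\dot w\cdot z$. Lemma~\ref{lem:flat} gives
\[
D_{\Theta'}-D_\Theta=O_*(k^{3/2}\Delta).
\]
In the same way, $H$ is the sum of three parts:
\begin{itemize}
\item a variation at $\Theta$, made of $P-\wh P$ and the unmatched true neurons;
\item a variation at $\wh\Theta$, made of the unmatched estimated neurons;
\item an integral over $t$ of variations at $\Theta_t$.
\end{itemize}
All these variations have size $O(\Delta)$. For any one of them, say $V$ at $\Theta'$, Lemma~\ref{lem:var} gives $V=O_*(\sqrt k\Delta)$ and
\[
D_\Theta V=D_{\Theta'}V+O_*(k^2\Delta^2)=v_V+O_*(k^{-5/2}\Delta),
\]
with $v_V$ affine and $\norm{v_V}\lesssim k\Delta$. Adding and integrating proves (b). \qed

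\section{Proof of Lemma~\ref{lem:step}}
We argue as if $u(x)-z=O_*(k^{-7/2})$. The proof applies H\"older's inequality a bounded number of times, to polynomials of bounded degree in $u(x)-z$, and its conclusions involve only first and second moments. So one moment of a sufficiently large order $q_0(\alpha,B)$ is enough.

Let $H=G-\wh G$, and let $v(z)=c+Mz$ be the affine map of Lemma~\ref{lem:kink}(b). Put $\Omega=(M-M^T)/2$, so that $|\Omega|\le\norm v\lesssim k\Delta$. For $t\in[0,1]$ let
\[
x_t=G(z)-tH(z)+\sigma\xi,\qquad u_t=u(x_t),\qquad\phi_t=\phi(x_t).
\]
Then $x_0=x$ and $x_1=\wh x$. We have $H=O_*(\sqrt k\Delta)=O_*(k^{-4})$. Since $u$ is $O(\sqrt k)$-Lipschitz, $u_t$ is absolutely continuous in $t$, with $\dot u_t=O_*(k\Delta)$ and $u_t-z=O_*(k^{-7/2})$.

{\bf The encoder along the path.} In $\wh D(u_t)x_t$, replace $u_t$ by $z$, then $x_t$ by $G(z)$, and then $\wh D$ by $D_\Theta$. Since $\norm{\wh D}\lesssim k$, Fact~\ref{fact:poly} bounds the three errors by $O_*(k\cdot k^{-7/2})$, $O_*(k\cdot k^{-4}+k\sigma)$ and $O_*(k^{-5/2})$. The same holds with $\nabla\wh D$ in place of $\wh D$. So Lemma~\ref{lem:kink}(a) gives
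\begin{equation}\label{eq:phi}
\phi_t=z+O_*(k^{-5/2}),\qquad(\nabla\wh D)(u_t)\,x_t=O_*(k^{-5/2}).
\end{equation}
Also $\wh D(u_t)=D_\Theta(z)+O_*(k^{-5/2})$. By the chain rule and Lemma~\ref{lem:kink}(b),
\begin{equation}\label{eq:dphi}
-\dot\phi_t=\wh D(u_t)H-\big((\nabla\wh D)(u_t)\,x_t\big)\dot u_t=v(z)+O_*(k^{-3/2}\Delta).
\end{equation}

{\bf The first two moments.} Integrate over $t$ and take expectations. Using~\eqref{eq:phi}, \eqref{eq:dphi}, $z=O_*(\sqrt k)$ and $v=O_*(k\Delta)$, we get
\[
[\phi]=c+O(k^{-3/2}\Delta),\qquad[\phi\phi^T]=\E[vz^T+zv^T]+O(\Delta/k)=M+M^T+O(\Delta/k).
\]
Hence
\begin{equation}\label{eq:v}
\norm{v(z)-\wh v(z)-\Omega z}\lesssim\Delta/k .
\end{equation}

{\bf The other statistics.} Fix $f\in\PP$ with $\norm f=1$. By Fact~\ref{fact:poly} and~\eqref{eq:phi},
\[
f(\phi_t)=f(z)+O_*(k^{-5/2}),\qquad\nabla f(\phi_t)^Tx_t=\nabla f(z)^TG(z)+O_*(k^{-5/2}).
\]
Together with~\eqref{eq:dphi}, this gives
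\[
-\frac{d}{dt}\Psi_f(x_t)=H\cdot f(\phi_t)-x_t\cdot\nabla f(\phi_t)\dot\phi_t
=H\cdot f(z)+G\cdot\nabla f(z)\,v(z)+O_*(k^{-3/2}\Delta).
\]
So $[\Psi_f]=\ip{H,f}+\ip{G,(\nabla f)v}+O(k^{-3/2}\Delta)$. Substitute this into~\eqref{eq:update}. Using~\eqref{eq:v} and $\ip{H,(\nabla f)\wh v}=O(k^{3/2}\Delta^2)$, we obtain
\[
\ip{S',f}=\ip{G,f}+\ip{G,(\nabla f)\,\Omega z}+O(\Delta/k).
\]
On the other hand, rotation invariance and Fact~\ref{fact:poly} give
\[
\ip{G\circ e^{-\Omega},f}=\E[G(z)\cdot f(e^{\Omega}z)]=\ip{G,f}+\ip{G,(\nabla f)\,\Omega z}+O(|\Omega|^2).
\]
Here $|\Omega|^2\lesssim k^2\Delta^2\lesssim\Delta/k$. Taking the supremum over $f$ proves the bound on $S'$.

For an affine map $e$ we have $|\ip{\wh G,(\nabla f)e}|\lesssim\norm e$. So errors of size $\Delta/k$ in the estimated statistics change $S'$ by $O(\Delta/k)$. Finally, \eqref{eq:phi} and Fact~\ref{fact:poly} give $\phi_t=O_*(\sqrt k)$ and $\Psi_f(x_t)=O_*(1)$. Summing over an orthonormal basis of $\PP$ gives the bound on the second moments. \qed

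\end{document}
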